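\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\def\G{\mathcal{G}}
\def\ld{\log_2}
\def\Wb{\overline W}
\def\term#1{\textbf{\textit{#1}}}

\title{The Constitutions of a Human-Empowerment-Preserving AI:\\ Vetoes, Hierarchies, and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which collective decision rule an AI system would give to a group of humans if it maximized the aggregate human power metric of Heitzig and Potham.
We consider $n$ identical humans, $k$ outcomes, any reliability exponent $\zeta>1$, and all rules, including randomized and non-anonymous ones.
For large $n$, up to a sharp threshold $k\sim(\zeta-1)n/\ln n$, the optimal rules are exactly those in which the AI ranks the outcomes and implements the first one that anybody wants.
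The AI's own first choice then wins with probability tending to one.
For binary decisions and $\zeta=2$, five humans suffice for these rules to be the only optima, and a similar veto arises for overlapping goals.
When outcomes are plentiful, we determine the entire limiting frontier of attainable power distributions.
It is attained by rules that rank the humans, and all anonymous rules are Pareto dominated.
Exchanging two operations in the metric makes plurality voting optimal for all $n$ and $k$.
\end{abstract}

\section{Introduction}

Much of the control that humans have over their world is exercised jointly, and the erosion of such joint control is a central concern about advanced AI \cite{kulveit}.
Heitzig and Potham \cite{HP25,HP26} propose to protect humans by making their power the AI's objective.
Their metric adds up, over a person's possible goals, the probabilities of attaining them, each raised to an exponent $\zeta>1$ that rewards reliability.
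These scores are then aggregated in an anonymous and inequality-averse way.

The situations they analyze formally have a single human.
With several humans and one shared outcome, somebody has to decide whose wishes count.
So we ask: {\em which constitution would this AI write?}
The symmetry of the objective suggests a vote.
But the metric treats other people's choices as a source of unreliability, and this turns out to determine the answer.

\paragraph{Related work}
Ruiz-Serra et al.\ \cite{RGH} relate the metric to information-theoretic empowerment \cite{klyubin} for one human.
Shah et al.\ \cite{shah} study a multi-agent version of the latter in which others' actions are noise, and Yang et al.\ \cite{YCK} show experimentally that empowering one human can disempower another.

If the exponent were $\zeta=1$, our question for two outcomes would be answered by the Rae--Taylor theorem: majority rule maximizes the average probability of getting one's way \cite{rae,taylor}.
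Unanimity with a status quo has been defended on other grounds \cite{wicksell,BT}.
Lang and Mishra \cite{LM} describe the conditional success probabilities attainable by anonymous binary rules.
That few members of a large group can be influential is well known \cite{ANS}, and we use the standard Fourier-analytic form of this fact \cite{odonnell}.
By itself it gives only approximate statements about optimal rules.

With many outcomes, our problem approaches one about reduced-form auctions \cite{border91,border07}.
There, convex objectives are known to be able to favor asymmetric mechanisms \cite{GMSZ,YY}.
The most general treatment we know, by Andreyanov et al.\ \cite{AKS}, characterizes extreme reduced forms and, under regularity conditions, optimizes objectives that are additive across agents and types.
Our objective is not of that form.
Moreover, the set of power distributions is not convex: in the limit, every weighted sum of the agents' scores is maximized by a dictatorship, so weighted sums do not reveal its frontier.

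\paragraph{Contribution}
First, we find all optimal rules for large populations, and we locate the number of outcomes at which this solution stops being optimal up to one integer.
Second, we find the whole power frontier in the limit of many outcomes, for any number of humans and any $\zeta>1$.
Third, we trace the large-population result to two axioms of \cite{HP26} and give a modified metric whose optimum is plurality voting.

Section \ref{sec:rules} states the results on optimal rules, Section \ref{sec:behavior} discusses their consequences and the repair, and Section \ref{sec:conclusion} lists what remains open.
Proofs are collected in Appendix \ref{app:proofs}.

\section{Choosing a Rule for Collective Decisions}
\label{sec:rules}

\paragraph{Framework}
There are $n\ge2$ humans $h$ and a set $X$ of $k\ge2$ \term{outcomes}.
The humans share a family $\G$ of $m$ \term{possible goals} $G\subseteq X$.
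Except in Proposition \ref{prop:veto}, the goals are the single outcomes, so that $m=k$, and we write $x$ for $\{x\}$.
As in \cite{HP25}, the robot (the AI system) averages over goal profiles $g=(g_1,\dots,g_n)$ with independent, uniformly distributed entries.

A \term{rule} $f$ assigns to each $g\in\G^n$ a distribution $f(\cdot|g)$ of the outcome $Y$.
It is {\em anonymous} if it is invariant under permuting the humans.
The capability, individual power, and aggregate power of \cite{HP26} are then
\begin{align}
C_h(G)&=\Pr(Y\in G\mid g_h=G),\label{C}\\
I_h&=\ld W_h,\qquad W_h=\textstyle\sum_{G\in\G}C_h(G)^\zeta,\label{W}\\
P&=\textstyle-\ld\sum_h W_h^{-\xi},\label{P}
\end{align}
with reliability preference $\zeta>1$ and inequality aversion $\xi>0$.
We have omitted the humans' common discount factor $\gamma_h$, which only shifts $P$ by a constant.

\paragraph{Task}
We seek the \term{optimal rules}, those that maximize $P$.
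To connect this to the robot's policy, let it commit to a rule $f$ by moving to a state $s_f$.
There each human names a goal, and the game ends in the state $Y$.
As in the menu example of \cite{HP26}, goals consist of terminal states.
Every terminal state has $I_h=0$, so the robot's long-term objective is
\[
L(s_f)=-\rho\ld\big(2^{-\eta P(s_f)}+\gamma_r n^\eta\big).
\]
This is strictly increasing in $P$ for all values $\rho,\eta,\gamma_r>0$ of the remaining parameters.
From any finite list of rules, the robot's softmax policy thus most likely picks one with the largest $P$.

Any other ballot format and any model of human voting behavior also induce some rule $f$, so our upper bounds apply to them as well.
In the priority rules and hierarchies below, naming one's true goal is a weakly dominant strategy.
Table \ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
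\toprule
Regime & The robot ranks & Optimal $W_h$\\
\midrule
$n$ large, $k\le k^*(n)\sim(\zeta-1)n/\ln n$ & the outcomes & $\sum_{j=1}^k(j/k)^{\zeta(n-1)}$\\
$n$ fixed, $k\to\infty$ & the humans & $(v_h^*+o(1))k$, all $v_h^*$ distinct\\
\bottomrule
\end{tabular}
\caption{The exact (top) and asymptotic (bottom) solutions.}
\label{tab}
\end{table}

\subsection{Many Humans: Ranking the Outcomes}

A \term{priority rule} fixes a ranking of $X$ and selects the highest-ranked outcome that at least one human wants.
For $k=2$, this is unanimity rule with a status quo.
The outcome in position $j+1$ has capability $(1-j/k)^{n-1}$, which gives the value in Table \ref{tab}.

\paragraph{A sharp threshold}
At the margin, the robot weighs a human's wish for $x$ by $C_h(x)^{\zeta-1}$, so wishes that are usually granted count for more.
Under a priority rule, a wish for the first outcome has weight $1$ and a wish for the second has weight
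\[
\omega(n,k)=(1-1/k)^{(\zeta-1)(n-1)}.
\]
For the rule to be optimal, one supporter of the first outcome must outweigh $n-1$ supporters of the second.
This local condition is almost exactly sufficient for global optimality.

\begin{proposition}\label{prop:priority}
For each $\zeta>1$ there is $n_0$ such that the following holds for all $k\ge2$ and $\xi>0$.

(i) If $n\ge n_0$ and $\omega(n,k)\le1/n$, the optimal rules are exactly the $k!$ priority rules.

(ii) If $\omega(n,k)\ge1/(n-1)$, some rule gives every human strictly more power than the priority rules do.
\end{proposition}

\begin{corollary}\label{cor:threshold}
There are integers $k^*(n)\sim(\zeta-1)n/\ln n$ such that, for large $n$, the optimal rules are the priority rules if $k\le k^*(n)$, and no priority rule is optimal if $k\ge k^*(n)+2$.
\end{corollary}

In case (i), the robot's first choice is implemented with probability $1-(1-1/k)^n\ge1-n^{-1/(\zeta-1)}$.
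Inequality aversion plays no role in this result.

\paragraph{Five humans suffice}
We have not tried to make $n_0$ small in general.
For binary decisions and the value $\zeta=2$ recommended in \cite{HP26}, the effect already occurs in a small committee.

\begin{proposition}\label{prop:five}
Let $k=\zeta=2$. For all $n\ge5$ and $\xi>0$, the optimal rules are exactly the two unanimity rules. This is false for $n=4$.
\end{proposition}

E.g., majority voting among five has $W_h=121/128$.
Imposing an outcome without asking anyone has $W_h=1$, and unanimity has $W_h=257/256$.

\paragraph{Overlapping goals}
The veto does not depend on goals being mutually exclusive.
Call the number of goals that contain an outcome its {\em degree}, and let $D$ be the largest degree.

\begin{proposition}\label{prop:veto}
Fix $\zeta$, $\xi$, and a family $\G$ that covers $X$ and in which no two outcomes belong to exactly the same goals.
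For all sufficiently large $n$, every optimal rule has an outcome $x^*$ of degree $D$ such that
\[
C_h(G)=1\quad\text{for all $h$ and all $G\ni x^*$.}
\]
In particular, $\Pr(Y\ne x^*)\le D(1-1/m)^n$.
\end{proposition}

The second assumption is harmless, since indistinguishable outcomes can be merged.
So the robot designates a status quo and never departs from it if a single human would lose, however many would gain.
This is the veto required by Wicksell's unanimity principle \cite{wicksell}, with the status quo chosen by the robot.

\subsection{Many Outcomes: Ranking the Humans}

A \term{hierarchy} fixes a ranking of the humans and gives each a menu $M_h\subseteq X$, the last menu being $X$.
It selects the goal of the first human whose goal lies in their own menu.
If the humans are numbered by rank and $|M_h|\approx p_hk$, then $W_h/k$ is approximately
\begin{align}
v_h(p)=p_h\prod_{j<h}(1-p_j)^\zeta.\label{v}
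\end{align}

\paragraph{The power frontier}
One might hope to do better by lotteries, or by letting each human go first on some outcomes and later on others.
Up to an error that does not depend on $k$, nothing of this kind helps.

\begin{proposition}\label{prop:frontier}
For every rule there are a numbering of the humans and $p\in[0,1]^n$ such that
\[
W_h\le k\,v_h(p)+2\zeta(n-1)\quad\text{for all }h.
\]
Conversely, for every $p\in[0,1]^n$, some hierarchy has $W_h\ge k\,v_h(p)-1$ for all $h$.
\end{proposition}

This statement holds for all $n$ and $k$, and it involves no aggregation across humans.
To apply it to $P$, put
\[
V_1=1,\qquad V_{j+1}=\min_{0<t<1}\big(t^{-\xi}+(1-t)^{-\zeta\xi}V_j\big).
\]

\begin{corollary}\label{cor:unequal}
The sum $\sum_hv_h(p)^{-\xi}$ has a unique minimizer $p^*$, with value $V_n$, and $v^*=v(p^*)$ satisfies $v_1^*<\dots<v_n^*$.
For fixed $n$ and $k\to\infty$, we have $\max P=\xi\ld k-\ld V_n+o(1)$, and the sorted vectors $(W_h/k)_h$ of any optimal rules converge to $v^*$.
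\end{corollary}

So for every finite level of inequality aversion, the robot gives identical humans unequal power.
The first-ranked human has a small sphere of guaranteed choices and the least power.
The last-ranked human decides whenever nobody else does and has the most.

\paragraph{The cost of equal treatment}
No other way of aggregating the $I_h$ would make the robot treat the humans alike, as long as it is strictly increasing.

\begin{proposition}\label{prop:anonymous}
Every anonymous rule has $W_h\le k/(1+\zeta(n-1))+\zeta(n-1)$.
For fixed $n$ and sufficiently large $k$, one hierarchy gives every human strictly more power than any anonymous rule does.
\end{proposition}

E.g., for $n=\zeta=2$ and $\xi=1$, the first menu contains about $36\%$ of the outcomes and $v^*\approx(0.361,0.408)$.
Anonymous rules give at most $(1/3,1/3)$ in the limit.

\section{Behavioral Consequences and a Repair}
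\label{sec:behavior}

\paragraph{Minimizing voting power}
For $k=2$, the total Banzhaf power of a deterministic rule is proportional to the number of edges of the cube $X^n$ along which the outcome changes.
As the cube is $n$-edge-connected, a non-constant rule has at least $n$ such edges, and unanimity has exactly $n$.
So in Proposition \ref{prop:five}, the robot picks a rule with the {\em least} total Banzhaf power among all deterministic rules that consult the humans at all.

\paragraph{Preferring a settled outcome}
Fix $k$ and let $n\to\infty$.
Priority rules then have $W_h\to1$, so a softly maximizing robot becomes indifferent between granting the veto and imposing an outcome.
Plurality voting with uniform tie-breaking has $W_h\to k^{1-\zeta}$ (by Lemma \ref{lem:bessel} and symmetry), the value of drawing the outcome by lot.

The preference for a settled outcome does not depend on the power law in \eqref{W}.
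It comes from two axioms of \cite{HP26}: (C1), which averages over the others' goals first, and (I5), which then applies a strictly convex function.

\begin{proposition}\label{prop:convex}
Fix $k$, $\epsilon>0$, and a continuous, strictly convex function $\phi$ on $[0,1]$ with $\phi(0)=0$.
There is $M$, independent of $n$, such that under any rule with $\max_x\Pr(Y=x)\le1-\epsilon$, all but at most $M$ humans have $\sum_x\phi(C_h(x))<\phi(1)$.
\end{proposition}

Here $\phi(1)$ is what every human scores when the outcome is imposed.

\paragraph{Voting in several rounds}
Our upper bounds cover procedures with several rounds if all goals stay fixed during the procedure.
The recursion for capabilities in \cite{HP26} can also be read as holding $h$'s goal fixed while redrawing the others' goals in each round.
On that reading, longer procedures can score higher without giving the humans any more control.

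To see this, let the humans name their goals in each of $T$ rounds.
If exactly one of them names the same outcome throughout, it is implemented, and otherwise a fixed $x^*$ is.
By a union bound, the recursion credits {\em every} human with capability at least $\gamma_h^T(1-nk^{1-T})$ for {\em every} goal.
Yet $x^*$ results with certainty if all goals persist, and with probability at least $1-nk^{1-T}$ if all are redrawn.

\paragraph{Restoring the vote}
One can keep the preference for reliable mechanisms and stop penalizing dependence on other people's wishes.
To do so, apply the exponent before averaging over their goals:
\begin{align}
\widetilde W_h=\sum_{x\in X}\E\big[f(x|g)^\zeta\mid g_h=x\big].\label{repair}
\end{align}
For a single human, this agrees with $W_h$.
A {\em plurality rule} is one that always selects an outcome with the most supporters.

\begin{proposition}\label{prop:repair}
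Replace $W_h$ by $\widetilde W_h$ in \eqref{P}.
For all $n,k,\zeta,\xi$, the optimal rules are then exactly the deterministic plurality rules under which all humans are equally likely to attain their goal.
Breaking ties by a fixed ranking of $X$ gives such a rule.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

We asked how a robot that maximizes aggregate human power would organize a joint decision.
We found that it would
\begin{itemize}
\item in a large population, choose the outcome in advance and let every supporter veto a change,
\item with many outcomes, prefer a hierarchy to all anonymous rules and distribute power unequally,
\item hold a plurality vote if reliability were assessed conditionally on everybody's goals.
\end{itemize}
The first behavior occurs with a correct world model and humans who make no mistakes, so better learning would not remove it.
Since the objective is indifferent between all rankings of the outcomes, the decision is in effect made by whatever breaks the robot's ties.

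We have not determined the optimal rules between the two regimes, e.g.\ for $k$ proportional to $n$.
Our results also assume independent goals from a common family, and attaining the optima requires error-free voting.
Finally, we have analyzed \eqref{repair} only for a single decision, and its behavior in long games remains to be studied.

\clearpage
\appendix
\begin{center}{\Large\bfseries Technical Appendix}\end{center}

\section{Proofs}
\label{app:proofs}

Throughout, we put $a=\zeta-1>0$, $\mu(G)=\Pr(Y\in G)$, and $\Wb=\frac1n\sum_hW_h$.
We write $N_G$ for the number of humans with goal $G$.
By Jensen's inequality,
\begin{align}
P\le\xi\ld\Wb-\ld n,\label{jensen}
\end{align}
and for $\Wb>0$ equality holds if and only if all $W_h$ are equal.
We also use that $t\mapsto t^\zeta$ is $\zeta$-Lipschitz on $[0,1]$, and the following standard bound.

\begin{lemma}\label{lem:bessel}
For every rule and every $G\in\G$, $\sum_h(C_h(G)-\mu(G))^2\le m\,\mu(G)$.
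\end{lemma}
\begin{proof}
The variables $\chi_h=(m1_{g_h=G}-1)/\sqrt{m-1}$ are orthonormal, and $\E[1_{Y\in G}\chi_h]=(C_h(G)-\mu(G))/\sqrt{m-1}$.
Apply Bessel's inequality.
\end{proof}

\subsection{Many Humans: Ranking the Outcomes}

\paragraph{A sharp threshold}
\begin{proof}[Proof of Proposition \ref{prop:priority}]
Put $\lambda=n/k$ and $q=(1-1/k)^{n-1}$, so that $\omega=q^a$.

(i) Priority rules give all humans the same $W_h$.
By \eqref{jensen}, it thus suffices to show that they are exactly the maximizers of $\Wb$.
Let $f$ be such a maximizer, which exists by compactness.

From $(1-1/k)^k\ge1/4$ and $q^a\le1/n$ we get
\begin{align}
q\ge4^{-\lambda},\qquad n\le4^{a\lambda}.\label{scale}
\end{align}
So $\lambda\to\infty$ as $n\to\infty$, and $k\le n$ for large $n$.
All estimates below are for $n\to\infty$ with $\zeta$ fixed.
They are uniform in $f$, in humans and outcomes, and in all $k\ge2$ with $\omega(n,k)\le1/n$.

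Define weights and scores by
\[
w_h(x)=C_h(x)^a\in[0,1],\qquad S_x(g)=\sum_{h:\,g_h=x}w_h(x).
\]
Since $\partial\Wb/\partial f(x|g)=\zeta k^{1-n}S_x(g)/n$, at every profile $f$ selects only outcomes of maximal score.

{\em Step 1: One outcome has probability $1-o(1)$.}
Put $d_h(x)=C_h(x)-\mu(x)$.
Lemma \ref{lem:bessel} gives $\frac1n\sum_{h,x}d_h(x)^2\le1/\lambda$.
As $\E e^{N_x}\le e^{2\lambda}$, Jensen's inequality gives $\E\max_xN_x\le\ln k+2\lambda$.
Hence by \eqref{scale},
\[
\frac1n\sum_{h,x}|d_h(x)|\le1+\frac1n\sum_{h,x}C_h(x)=1+\frac{\E N_Y}{\lambda}\le3+a\ln4.
\]
For $|d|\le1$ we have $|d|^\zeta\le\lambda^{-a/2}|d|+\lambda^{1/2}d^2$, as one sees by comparing $|d|$ with $\lambda^{-1/2}$.
So $\frac1n\sum_{h,x}|d_h(x)|^\zeta=o(1)$.
A constant rule has $\Wb=1$, so Minkowski's inequality yields
\[
1\le\Wb^{1/\zeta}\le\Big(\sum_x\mu(x)^\zeta\Big)^{1/\zeta}+o(1)\le\max_x\mu(x)^{a/\zeta}+o(1).
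\]
Thus some outcome, which we call $1$, has $\mu(1)=1-o(1)$.

{\em Step 2: Every human has small capability for every other outcome.}
For each $x$, Lemma \ref{lem:bessel} shows that at most $k\lambda^{1/2}=o(n)$ humans have $|d_h(x)|>\lambda^{-1/4}$.
Hence $\sum_hw_h(1)=(1-o(1))n$, and $\sum_hw_h(x)=o(n)$ for $x\ne1$.
On $[0,1]$ we have $e^w\le1+2w$ and $e^{-w}\le1-w/2$.
So for all $x\ne1$, $h$, and $y$,
\[
\E[e^{S_x-S_1}\mid g_h=y]\le e\prod_{j\ne h}\Big(1+\frac{2w_j(x)-w_j(1)/2}{k}\Big)\le e^{-(1/2-o(1))\lambda}.
\]
For large $n$, Markov's inequality gives $\Pr(S_1\le S_x+1\mid g_h=y)\le e^{-\lambda/4}$.
Since $Y=x$ requires $S_1\le S_x$, and since $S_x\ge0$, we obtain
\begin{align}
C_h(x)\le e^{-\lambda/4}\quad(x\ne1),\qquad\Pr(S_1\le1\mid g_h=1)\le e^{-\lambda/4}.\label{small}
\end{align}

{\em Step 3: One supporter of outcome $1$ almost always suffices.}
Let $B$ be the event that $\max_xN_x\ge\frac12e^{a\lambda/4}$.
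By Markov's inequality and a union bound,
\[
\Pr(B\mid g_h=y)\le\tau:=k\exp\big(1+2\lambda-\tfrac12e^{a\lambda/4}\big).
\]
By \eqref{scale}, each of $k$, $n$, $1/q$ is $e^{O(\lambda)}$, so $\tau=o(q/n)$.
Outside $B$, \eqref{small} implies $S_x<1/2$ for all $x\ne1$.
The second part of \eqref{small} now gives $C_h(1)\ge1-e^{-\lambda/4}-\tau$.
So for large $n$, {\em every} $h$ has $w_h(1)\ge1/2$.
Outside $B$, it follows that $Y=1$ whenever $N_1\ge1$.
Therefore
\[
C_h(1)\ge1-\tau,\qquad C_h(x)\le q+\tau\quad(x\ne1).
\]

{\em Step 4: One supporter always suffices.}
At any profile with $N_1\ge1$, and for any $x\ne1$, we now have
\[
S_1\ge(1-\tau)^a=1-o(1/n),\qquad S_x\le(n-1)q^a(1+\tau/q)^a\le1-1/n+o(1/n).
\]
So there is $n_0$, depending only on $\zeta$, such that for $n\ge n_0$ the rule selects $1$ at every such profile.

{\em Step 5: Induction on $k$.}
If $N_1=0$, the rule never selects $1$, since moving that probability to a wanted outcome would increase $\Wb$.
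So $f$ restricts to a rule $f'$ for the outcome set $X\setminus\{1\}$, and
\[
\Wb(f)=1+q^\zeta\,\Wb(f').
\]
Any rule for $X\setminus\{1\}$ could be substituted for $f'$, so $f'$ is a maximizer too.
Because $\omega(n,k-1)\le\omega(n,k)$, we can repeat the argument with the same $n_0$ until one outcome remains.
Thus $f$ is a priority rule.
All priority rules have the same $\Wb$, so all of them are maximizers.

(ii) The hypothesis implies $n\ge3$.
Take a priority rule whose first two outcomes are $1$ and $2$.
Change its outcome to $2$ on the $n$ profiles where one human wants $1$ and all others want $2$.
With $\epsilon=k^{1-n}$, each $C_h(1)$ falls from $1$ to $1-\epsilon$, each $C_h(2)$ rises from $q$ to $q+(n-1)\epsilon$, and nothing else changes.
By strict convexity, each $W_h$ increases by more than $\zeta\epsilon((n-1)q^a-1)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
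The function $\omega(n,k)$ increases in $k$.
The largest $k$ with $\omega(n,k)\le1/n$ is
\[
k^*=\big\lfloor(1-n^{-1/(a(n-1))})^{-1}\big\rfloor\sim an/\ln n.
\]
Moreover, $\omega(n,k+1)/\omega(n,k)=(1-k^{-2})^{-a(n-1)}\ge1+a(n-1)/k^2$.
For $k=k^*+1$ and large $n$, this exceeds $n/(n-1)$.
Hence $\omega(n,k^*+2)>1/(n-1)$.
\end{proof}

\paragraph{Five humans suffice}
\begin{proof}[Proof of Proposition \ref{prop:five}]
Let $X=\{0,1\}$ and $n\ge5$.
Constant rules have $\Wb=1$, and unanimity rules have $\Wb=1+4^{1-n}$.
We show that every other deterministic rule has $\Wb<1$.

By symmetry, assume that the set $A$ of profiles with outcome $1$ has size $s$ with $1\le s\le2^{n-1}$.
Put $\mu=s2^{-n}$ and $b_h=\E[1_A(g)(2g_h-1)]$.
Then $C_h(1)=\mu+b_h$ and $C_h(0)=1-\mu+b_h$, so
\[
\tfrac n2(\Wb-1)=\sum_hb_h+\sum_hb_h^2-n\mu(1-\mu).
\]
The odd part $(1_A(g)-1_A(\mathbf 1-g))/2$ has the same coefficients $b_h$ and squared norm at most $\mu/2$.
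So $\sum_hb_h^2\le\mu/2$, and thus $\sum_hb_h\le\sqrt{n\mu/2}$.
Also $\sum_hb_h=\mu(n-2r)$, where $r$ is the average number of zeros in a profile from $A$.
Hence $\Wb<1$ if either of
\[
\Delta_1=n\mu+\tfrac12-2r,\qquad\Delta_2=(2n\mu)^{-1/2}+\tfrac1{2n}+\mu-1
\]
is negative.
Note that $n\mu\le5s/32$ and $r\ge1-1/s$.
\begin{itemize}
\item If $s=1$ and the rule is not unanimity, then $r\ge1$ and $\Delta_1<0$.
\item If $2\le s\le6$, then $\Delta_1\le5s/32+2/s-3/2$. This bound is convex in $s$ and negative at $s=2$ and $s=6$.
\item If $s\ge6$ and $n=5$, then $sr\ge5+2(s-6)$, so $\Delta_1\le5s/32+14/s-7/2$. This bound is convex and negative at $s=6$ and $s=16$.
\item If $s\ge6$ and $n\mu<7/6$, then $r\ge5/6$ gives $\Delta_1<0$.
\item If $n\ge6$ and $n\mu\ge7/6$, we use that $\Delta_2$ is convex in $\mu$. At $\mu=7/(6n)$ it is at most $\sqrt{3/7}+5/18-1<0$. At $\mu=1/2$ it is at most $1/\sqrt6+1/12-1/2<0$.
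\end{itemize}
These cases are exhaustive.

Every rule is a mixture of deterministic rules.
The vector of capabilities is linear in the rule, $\Wb$ is strictly convex in that vector, and the two unanimity rules have different vectors.
So they are the only maximizers of $\Wb$, and by \eqref{jensen} of $P$.

For $n=4$, selecting $1$ if and only if at least three humans want it gives $W_h=(1/2)^2+(7/8)^2=65/64$, the same as unanimity.
\end{proof}

\paragraph{Overlapping goals}
\begin{proof}[Proof of Proposition \ref{prop:veto}]
Let $f$ be optimal.
All estimates are uniform over such $f$.
Imposing an outcome of degree $D$ gives $W_h=D$ for all $h$, so $f$ has $\Wb\ge D$ by \eqref{jensen}.
Lemma \ref{lem:bessel} and the Cauchy--Schwarz inequality then give
\[
\sum_G\mu(G)^\zeta\ge D-\zeta m\sqrt{m/n}.
\]
Every distribution $\nu$ on $X$ has $\sum_G\nu(G)^\zeta\le\sum_G\nu(G)\le D$.
Equality throughout requires that all $\nu(G)\in\{0,1\}$.
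As the goals separate outcomes, $\nu$ is then a point mass at an outcome of degree $D$.
By compactness, there is therefore an $x^*$ of degree $D$ with $\delta:=\Pr(Y\ne x^*)=o(1)$.

Since $\Pr(g_h=G)=1/m$, we have $|C_h(G)-1_{x^*\in G}|\le m\delta$ for all $h$ and $G$.
In particular $W_h=D+o(1)$.
Differentiating \eqref{P} shows that at each profile, $f$ selects only outcomes $y$ that maximize
\[
\sum_{h:\,y\in g_h}w_h(g_h),\qquad w_h(G)=(D/W_h)^{\xi+1}C_h(G)^a.
\]
For large $n$, $w_h(G)\ge1/2$ if $x^*\in G$, and $w_h(G)\le2(m\delta)^a$ otherwise.
Call $h$ an {\em objector} to $y$ if $x^*\in g_h$ and $y\notin g_h$.
Comparing $y$ with $x^*$ shows that a selected outcome has at most $4n(m\delta)^a$ objectors.
For large $n$, this is at most $n/(2m)$.

Every $y\ne x^*$ is missing from some goal $G\ni x^*$, because $x^*$ has maximal degree and the goals separate outcomes.
So $Y\ne x^*$ implies $N_G\le n/(2m)$ for some $G\ni x^*$.
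The Chernoff bound now gives $\delta\le De^{-n/(8m)}$.
But then $4n(m\delta)^a<1$ for large $n$, so a selected outcome has no objectors at all.
This is the first claim.
It shows that $Y\ne x^*$ requires $N_G=0$ for some $G\ni x^*$, which gives the second.
\end{proof}

\subsection{Many Outcomes: Ranking the Humans}

\paragraph{The power frontier}
We first reduce an arbitrary rule to one in which the humans take turns claiming outcomes.
That reduction uses Border's inequalities and their polymatroid structure \cite{border07,vohra}.
The main step is then to show that one turn per human suffices.
We begin with the analytic fact behind that step.

For $c>0$, let $\psi_c(z)=z(1-c/z)^\zeta$.
This is an increasing bijection from $(c,\infty)$ to $(0,\infty)$ with $\psi_c(z)<z$.

\begin{lemma}\label{lem:hazard}
Let $Z$ be a composition of one or more maps $\psi_c$.
Then $H(z)=(zZ'(z)-Z(z))/(z-Z(z))$ is nonnegative and nondecreasing on the domain of $Z$.
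\end{lemma}
\begin{proof}
We claim that
\begin{align}
0<Z/z\le Z'\le1,\qquad zZ''\ge Z'(1-Z').\label{invariant}
\end{align}
For $Z=\psi_c$ and $p=c/z\in(0,1)$, differentiation gives
\[
Z'=(1-p)^a(1+ap),\quad 1-Z'=a\zeta\int_0^pt(1-t)^{a-1}dt,\quad zZ''=a\zeta p^2(1-p)^{a-1}.
\]
This implies the first part of \eqref{invariant}.
For $0\le t\le p$ we have $(1-t)^a\le1/(1+at)$, and hence
\[
(1-p)(1+ap)\,t(1-t)^{a-1}\le(1+ap)\frac t{1+at}\le p.
\]
Integrating over $t$ and multiplying by $a\zeta(1-p)^{a-1}$ gives the second part.

Now let $Z=V\circ U$, where $U$ and $V$ satisfy \eqref{invariant}.
The first part holds for $Z$ by the chain rule.
Using $zU'\ge U$ and $V''\ge0$, we get
\begin{align*}
zZ''&=z(U')^2V''+zU''V'\ge U'\,UV''+zU''V'\\
&\ge U'V'(2-U'-V')\ge U'V'(1-U'V').
\end{align*}
This proves \eqref{invariant}.
It follows that $H\ge0$ and
\[
(z-Z)^2H'=zZ''(z-Z)-(zZ'-Z)(1-Z')\ge Z(1-Z')^2\ge0.\qedhere
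\]
\end{proof}

A {\em schedule} is a finite sequence of turns $(h,p)$ with $p\in[0,1]$.
It acts on a vector $u$ that starts at $(1,\dots,1)$.
The turn $(h,p)$ pays human $h$ the amount
\[
p\,u_h\prod_{j\ne h}u_j^\zeta
\]
and then replaces $u_h$ by $(1-p)u_h$.
One may think of $u_h$ as the fraction of outcomes not yet offered to $h$.
A human's {\em yield} is the sum of their payments.
A schedule is {\em serial} if nobody has more than one turn.
After adding turns with $p=0$ and renumbering the humans, the yields of a serial schedule have the form \eqref{v}.

\begin{lemma}\label{lem:serial}
For every schedule, some serial schedule gives each human at least the same yield.
\end{lemma}
\begin{proof}
Yields are continuous in the fractions $p$, and the yield vectors of serial schedules form a compact set.
So we may assume that all fractions are less than $1$.
We use induction on the number of turns and construct a serial schedule that has this property too.

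Let $(h,p)$ be the first turn.
It multiplies all later payments to a given human by the same positive constant.
By induction, we may thus assume that the remaining turns form a serial schedule, from which we delete turns with fraction $0$.
If $h$ has no second turn, we are done.
If $h$'s second turn $(h,p')$ follows immediately, we merge both into $(h,p+(1-p)p')$, which changes no yield.

Otherwise, the two turns of $h$ are separated by a block of turns of distinct other humans, with payments $c_1,\dots,c_l>0$.
Call $\prod_ju_j^\zeta$ the {\em level}.
A human whose only turn starts at level $z$ and pays $c$ uses the fraction $c/z$ and leaves the level $\psi_c(z)$.
So the block takes level $z$ to $Z(z)$, where $Z=\psi_{c_l}\circ\dots\circ\psi_{c_1}$.
Let $z_*>0$ be the level after $h$'s second turn, and put $z_0=Z^{-1}(z_*)$.

For $z\in[z_0,1]$, consider the following schedule.
The first turn of $h$ has fraction $1-z^{1/\zeta}$.
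The fractions in the block are adjusted so that it still pays $c_1,\dots,c_l$.
The second turn of $h$ has fraction $1-t(z)$, where $t(z)=(z_*/Z(z))^{1/\zeta}\in(0,1]$, and so ends at level $z_*$.
Later turns are unchanged.

All humans other than $h$ keep their yields, and $z=(1-p)^\zeta$ gives the current schedule.
With $\ell=Z(z)/z<1$, the yield of $h$ is
\[
F(z)=1-z^{1/\zeta}+(1-t)z^{1/\zeta}\ell=1-z^{1/\zeta}(1-\ell)-z_*^{1/\zeta}\ell^{a/\zeta}.
\]
Since $z\ell'/(1-\ell)=H(z)$, differentiation gives
\[
F'(z)=\tfrac1\zeta z^{1/\zeta-1}(1-\ell)\,\big[H(z)(\zeta-a\,t(z))-1\big].
\]
The factor $\zeta-a\,t(z)$ is positive and increasing.
By Lemma \ref{lem:hazard}, the bracket is therefore nondecreasing.
So $F'$ can change sign only from negative to positive, and $F$ attains its maximum at an endpoint.
At $z=1$ the first turn of $h$ has fraction $0$, and at $z=z_0$ the second one has.
Deleting that turn gives the required serial schedule.
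\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frontier}]
{\em Step 1: Removing coincidences.}
Put
\[
c_h(x)=\Pr(Y=x\text{ and }g_j\ne x\text{ for all }j\ne h\mid g_h=x).
\]
Then $C_h(x)\le c_h(x)+(n-1)/k$, so
\begin{align}
W_h\le\sum_xc_h(x)^\zeta+\zeta(n-1).\label{sole}
\end{align}
For a set $A$ of pairs $(h,x)$, write $A^h=\{x:(h,x)\in A\}$.
The events ``$Y=x$, and $h$ is the only human with goal $x$'' are pairwise disjoint and have probabilities $c_h(x)/k$.
Therefore
\begin{align}
\frac1k\sum_{(h,x)\in A}c_h(x)\le R(A):=\Pr(\exists h:g_h\in A^h)=1-\prod_h\Big(1-\frac{|A^h|}k\Big).\label{border}
\end{align}

{\em Step 2: Constructing a schedule.}
Consider the nonnegative arrays that satisfy \eqref{border} for all $A$ and for which each human's $\sum_xc_h(x)^\zeta$ is at least its present value.
They form a compact set, as \eqref{border} bounds all entries by $1$.
Replace $c$ by one of them that maximizes $\sum_{h,x}c_h(x)^\zeta$.
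Then \eqref{sole} still holds.

Call $A$ {\em tight} if \eqref{border} is an equality.
Since $R$ is submodular, unions and intersections of tight sets are tight.
Every pair lies in a tight set, because otherwise its entry could be increased.
So the set of all pairs is tight.
Take a maximal chain of tight sets $\emptyset=A_0\subset A_1\subset\cdots$, and call the differences $A_i\setminus A_{i-1}$ {\em layers}.
No tight set $T$ separates two pairs in one layer, since $A_{i-1}\cup(T\cap A_i)$ would refine the chain.

Each layer contains at most one pair with positive entry for each human.
Indeed, suppose it contained distinct pairs with $c_h(x)\ge c_h(x')>0$.
Moving a small amount from the second entry to the first would preserve \eqref{border} and strictly increase $\sum_xc_h(x)^\zeta$.

List the pairs with positive entry layer by layer, in any order within a layer.
Give each listed pair $(h,x)$ a turn of $h$ that lowers $u_h$ by $1/k$.
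This turn pays $\frac1k\prod_{j\ne h}u_j^\zeta$.
If $(h,x)$ lies in layer $i$, tightness of $A_{i-1}$ gives
\[
c_h(x)\le k\big(R(A_{i-1}\cup\{(h,x)\})-R(A_{i-1})\big)=\prod_{j\ne h}\Big(1-\frac{|A_{i-1}^j|}k\Big).
\]
At its turn, $u_j\ge1-|A_{i-1}^j|/k-1/k$ for every $j$.
So $c_h(x)\le\prod_{j\ne h}u_j+(n-1)/k$.
Raising this to the power $\zeta$ by the Lipschitz bound and summing over $x$, we find that $h$'s yield $y_h$ satisfies
\[
\sum_xc_h(x)^\zeta\le ky_h+\zeta(n-1).
\]
Together with \eqref{sole} and Lemma \ref{lem:serial}, this proves the first claim.

{\em Step 3: The converse.}
Take menus of size $\lfloor kp_h\rfloor$ for $h<n$.
Each $x\in M_h$ has $C_h(x)\ge\prod_{j<h}(1-p_j)$, and $|M_h|\ge kp_h-1$ for all $h$.
So $W_h\ge kv_h(p)-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unequal}]
A minimizer must have $p_n=1$ and $0<p_h<1$ for $h<n$.
Separating the first term of the sum gives the recursion for $V_j$.
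The function minimized in each step is strictly convex and tends to infinity at both endpoints, so $p^*$ is unique.

Write $p=p^*$ and $e_h=(v_h^*)^{-\xi}$.
The first-order conditions are $e_h(1/p_h-1)=\zeta\sum_{j>h}e_j$, and this equation also holds for $h=n$.
Subtracting consecutive equations gives
\[
e_h(1/p_h-1)=e_{h+1}(\zeta+1/p_{h+1}-1).
\]
Suppose $v^*_{h+1}\le v^*_h$. Then $1/p_h\ge\zeta+1/p_{h+1}$, and Bernoulli's inequality gives the contradiction
\begin{align}
\frac{v_{h+1}(p)}{v_h(p)}=\frac{p_{h+1}(1-p_h)^\zeta}{p_h}>p_{h+1}\Big(\frac1{p_h}-\zeta\Big)\ge1.\label{bernoulli}
\end{align}

Finally, let $w\in[0,1]^n$ be a limit point of the vectors $(W_h/k)_h$ of optimal rules.
By the second part of Proposition \ref{prop:frontier}, $\sum_hw_h^{-\xi}\le V_n$.
By the first part and compactness, $w\le v(p')$ for some $p'$ after renumbering.
This forces $p'=p^*$ and $w=v^*$, which proves both limit statements.
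\end{proof}

\paragraph{The cost of equal treatment}
\begin{proof}[Proof of Proposition \ref{prop:anonymous}]
The upper bound follows from the majorization form of Border's inequalities \cite{HR}, as follows.
For an anonymous rule, the array $c_h(x)$ from Step 1 above does not depend on $h$.
Arrange its $k$ values as a nonincreasing step function $c$ on $[0,1]$ with steps of length $1/k$.
Applying \eqref{border} to the $j$ largest entries of every human gives
\[
\int_0^{j/k}c(t)\,dt\le\int_0^{j/k}(1-t)^{n-1}dt.
\]
The function $c^a$ is a nonnegative combination of the indicators of the intervals $[0,j/k]$.
So by H\"older's inequality,
\[
\int c^\zeta\le\int c^a(1-t)^{n-1}\le\Big(\int c^\zeta\Big)^{a/\zeta}\big(1+\zeta(n-1)\big)^{-1/\zeta}.
\]
Thus $\int c^\zeta\le1/(1+\zeta(n-1))$, and \eqref{sole} gives the bound.

Now take $p_h=1/(1+\zeta(n-h))$.
Then $v_1(p)=1/(1+\zeta(n-1))$, and the computation in \eqref{bernoulli} shows that $v_h(p)>v_1(p)$ for $h\ge2$.
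After a small increase of $p_1$, all $v_h(p)$ exceed $1/(1+\zeta(n-1))$.
The second part of Proposition \ref{prop:frontier} supplies the hierarchy.
\end{proof}

\subsection{Behavioral Consequences and a Repair}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
We have $\phi(t)<t\phi(1)$ for $0<t<1$.
So $\sum_x\phi(\mu(x))<\phi(1)$ on the compact set of distributions with $\max_x\mu(x)\le1-\epsilon$.
By uniform continuity, there is $\theta>0$, depending only on $k,\epsilon,\phi$, such that $\sum_x\phi(C_h(x))<\phi(1)$ whenever $\max_x|C_h(x)-\mu(x)|\le\theta$.
By Lemma \ref{lem:bessel}, at most $k/\theta^2$ humans violate this condition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
The counting argument of Rae and Taylor now applies:
\[
\sum_h\widetilde W_h=k\,\E\sum_xN_xf(x|g)^\zeta\le k\,\E\max_xN_x.
\]
As $\zeta>1$, equality holds exactly for deterministic plurality rules.
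For these, $\widetilde W_h=k\Pr(Y=g_h)$.
Breaking ties by a fixed ranking of $X$ is anonymous, so it gives equality both here and in \eqref{jensen}.
The optimal rules are therefore exactly those with equality in both.
\end{proof}

\end{document}
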